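# Optimal burn-in for sequential change-point detection in high-dimensional Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz, Michailidis and Atchadé proposed an online pseudo-likelihood test for abrupt changes in a Gaussian graphical model with $p$ nodes. When the pre-change precision matrix is known, their test detects, with delay $w$, an average nodewise divergence of order $1/(w\sqrt p)$. When the matrix is unknown and has maximum degree $d$, their guarantee needs a burn-in of order $pd\log^2p\,(w\vee\log p)$. We show that the burn-in needed for this detection rate is exactly of order
$$N^\star=w+\min(d\sqrt p,\;p).$$
More generally, for $w\ge2$ and a burn-in $N\ge w\vee\log^6p$, the minimax separation over well-conditioned post-change models is of order $w^{-1}\{p^{-1/2}+(d\wedge\sqrt N)/N\}$, with no logarithmic factor. If $N/N^\star\to\infty$, a new test has asymptotically the level, and at least the power, of the test that knows the pre-change model. Gaussian calibration of its main statistic needs only $N\gg w+\log p$ and no condition on the degrees.

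## 1 Introduction

A Gaussian graphical model (GGM) describes a network through the support of a precision matrix. In sensor systems, brain imaging and finance this matrix may switch abruptly, and a monitoring procedure should report the switch after few observations. The current regime is rarely known, so after each alarm the procedure spends a *burn-in period* learning the new one. The length of this period determines how close together two detectable change-points can be.

Keshavarz, Michailidis and Atchadé [KMA20] introduced an online test that aggregates the conditional log-likelihoods of all $p$ nodes over a window of length $w$. They measure a change by an average nodewise divergence $\bar\Psi_p$. For a known pre-change matrix they obtain a Gaussian null limit and detection at $\bar\Psi_p\gtrsim1/(w\sqrt p)$, provided the average and maximum degrees satisfy $\bar d\,d_{\max}=o(\sqrt p)$. Their Theorems 4.1 and 4.2 extend both conclusions to an estimated matrix when the burn-in satisfies
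$$N\ge Cp\,d_{\max}\log^2p\,(w\vee\log p).\tag{1.1}$$
This makes the estimate consistent in Frobenius norm. They leave minimax lower bounds open.

Other work addresses different alternatives. The maximum-type tests of [AB18, KM20] target large changes in a few entries. The U-statistics of [LC12, LL23] target the Frobenius norm of the covariance change. The optimal squared separation in that norm is $p/w$ [CM13], which guarantees detection only at $\bar\Psi_p\gtrsim1/w$. The spectral procedure of [BCLQ26] uses a reference sample larger than $p$. The lower bounds of [GNS17] concern changes of the edge set. To our knowledge, no earlier work weakens (1.1) at the rate $1/(w\sqrt p)$ or determines the burn-in that this rate requires.

This paper makes three contributions.

(a) We find the minimax separation in $\bar\Psi_p$ for an unknown pre-change matrix (Theorem 4.3). The oracle rate is attainable if and only if $N\gtrsim N^\star$. For bounded degree and $w\asymp\log p$, this replaces $p\log^3p$ by $\sqrt p$.

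(b) We construct a test that asymptotically loses no power relative to the oracle test when $N\gg N^\star$ (Theorem 4.2). The post-change matrix need not be sparse.

(c) We prove the Gaussian null limit without degree conditions (Theorem 3.1), and with a burn-in of only $N\gg w+\log p$ (Theorem 4.1).

**Outline of the detection strategy.** We first compute a pilot estimate of the precision matrix. At each node we then compare the variance of the estimated residual in the window with its variance on held-out pre-change data. Under the null hypothesis this ratio has an exact $F$ law, whatever the pilot error. Under the alternative, however, the pilot error can cancel the signal. We show that the cancelled signal is dominated by an observable weighted Frobenius norm of the covariance change, and we monitor that norm with a second statistic. The weights are large where the pilot appears to be wrong, and this removes the logarithmic factors. The lower bound hides a change along edges that are too weak to be located during the burn-in.

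Section 2 describes the problem and the algorithm. Sections 3 and 4 treat the known and the unknown pre-change matrix. Section 5 lists open questions, and Section 6 contains the proofs. Appendices A and B collect auxiliary lemmas.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\|A\|_F$, $\|A\|_4$ and $\|A\|_\infty$ are the entrywise $\ell_2$, $\ell_4$ and $\ell_\infty$ norms, and $\|A\|_{1\to1}$ is the largest absolute column sum. We put
$$\|A\|_{(j)}=\max\{|x^\top Ay|:\ x,y\text{ are $j$-sparse unit vectors}\},$$
so $\|A\|_{(1)}=\|A\|_\infty$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameters $\alpha,M$ below unless stated otherwise. Limits are taken as $p\to\infty$, and all other sizes and matrices may depend on $p$. We write $P_{\rm FA}$ and $P_{\rm MD}$ for the false alarm and missed detection probabilities, and $z_{\pi_0}$ for the upper $\pi_0$-quantile of $\mathcal N(0,1)$.

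## 2 Problem formulation and detection algorithm

### 2.1 Background and setup

Fix $0<\alpha<M$ and define three classes of symmetric $p\times p$ matrices:
$$\mathcal W=\{A:\alpha I\preceq A\preceq MI\},\qquad \mathcal C=\{A:A\succeq\alpha I,\ \|A\|_{1\to1}\le M\}\subset\mathcal W,$$
$$\mathcal C_d=\{A\in\mathcal C:\text{ each row has at most $d$ nonzero off-diagonal entries}\},\quad 1\le d\le p-1.$$
The class $\mathcal C=\mathcal C_{p-1}$ is the one used in [KMA20].

At time $t$ we have independent centered Gaussian vectors $X_{t-N+1},\dots,X_{t+w}$. The first $N$ have precision matrix $\Omega=\Sigma^{-1}$, and the last $w$ have precision matrix $\Omega'=\Sigma'^{-1}$. We test $\mathbb H_{0,t}:\Omega'=\Omega$ against $\mathbb H_{1,t}:\Omega'\ne\Omega$.

Let $\omega_s$ be the $s$-th column of $\Omega$, let $D=\Sigma'-\Sigma$, and let $f(x)=x-1-\log x$. Following [KMA20], the size of the change is
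$$\bar\Psi_p=\frac1p\sum_{s=1}^pf(1+\Delta_s),\qquad \Delta_s=\frac{\omega_s^\top D\omega_s}{\Omega_{ss}}=\frac{\omega_s^\top\Sigma'\omega_s}{\omega_s^\top\Sigma\omega_s}-1.$$
For $\Omega,\Omega'\in\mathcal W$ we have $1+\Delta_s\in[\alpha/M,M/\alpha]$, and hence $p\bar\Psi_p\asymp\|\Delta\|^2$.

**Definition 2.1.** Fix $\pi_0,\pi_1>0$ with $\pi_0+\pi_1<1$. The *minimax separation* $\psi^\star=\psi^\star(p,d,w,N)$ is the infimum of all $\psi>0$ for which some test satisfies both of the following:

- $P_{\rm FA}\le\pi_0$ for every $\Omega=\Omega'\in\mathcal C_d$;
- $P_{\rm MD}\le\pi_1$ for every $\Omega\in\mathcal C_d$ and $\Omega'\in\mathcal W$ with $\bar\Psi_p\ge\psi$.

### 2.2 Detection with a known pre-change precision matrix

Let $g_1(w)$ and $g_2(w)$ be the mean and standard deviation of $f(\chi^2_w/w)$. Let $h_w(x)$ be the correlation of $f(\|G\|^2/w)$ and $f(\|G'\|^2/w)$, where the pairs $(G_i,G_i')$, $i\le w$, are independent standard bivariate normal with correlation $x$. Put $R_{sj}=\Omega_{sj}/\sqrt{\Omega_{ss}\Omega_{jj}}$ and $S_+=w^{-1}\sum_{r=1}^wX_{t+r}X_{t+r}^\top$. The oracle test of [KMA20] is $\Xi_t=\mathbf 1(T_t\ge z_{\pi_0})$, where
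$$T_t=\frac1\sigma\sum_{s=1}^p\Big[f\Big(\frac{\omega_s^\top S_+\omega_s}{\Omega_{ss}}\Big)-g_1(w)\Big],\qquad \sigma^2=g_2^2(w)\sum_{s,j}h_w(R_{sj}).\tag{2.1}$$

### 2.3 Detection with an unknown pre-change precision matrix

Put
$$n=\lfloor N/3\rfloor,\qquad k=d\wedge\lfloor\sqrt N\rfloor,\qquad\lambda=\sqrt{(\log p)/N}.$$
Split the last $3n$ pre-change observations into three consecutive blocks of length $n$. Let $S_1,S_2,S_3$ be their sample second-moment matrices.

**The pilot.** The first block gives an estimate $\hat\Omega$, with columns $\hat\omega_s$. We allow two choices, each with an associated factor $\gamma\ge1$.

- **(P1)** Minimize $\|S_1A-I\|_\infty$ over $A\in\mathcal C$. Then set to zero the off-diagonal entries of modulus at most $C_0\lambda$, where $C_0$ is the constant in the proof of Lemma B.2. This is a semidefinite variant of CLIME [CLL11]. Take $\gamma=1\vee(\log p\wedge N^{-1}d^2\log^2p)$.
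- **(P2)** Minimize $\|A^{-1}-S_1\|_{(1)}\vee k^{-1/2}\|A^{-1}-S_1\|_{(k)}$ over the compact set $\mathcal C_d$. Take $\gamma=1$.

**The variance-ratio statistic.** Define $\hat R$ and $\hat\sigma$ from $\hat\Omega$ as in Section 2.2, and set
$$F_s=\frac{n-2}{n}\,\frac{\hat\omega_s^\top S_+\hat\omega_s}{\hat\omega_s^\top S_3\hat\omega_s},\qquad \tilde T_t=\frac1{\hat\sigma}\sum_{s=1}^p\Big[f(F_s)-g_1(w)+g_1(n)-\log\frac n{n-2}\Big].\tag{2.2}$$

**The correction statistic.** The second block gives $U=\hat\Omega S_2\hat\Omega-\hat\Omega$. This is the correction term of the de-sparsified estimator of [JvdG15], but we use it only as a weight. For $p\times p$ matrices $A,B$ define
$$\mathcal Q(A,B)=k\sum_{j,s}U_{js}^2(A\hat\Omega)_{js}(B\hat\Omega)_{js}+\frac{\gamma k}N\langle A,B\rangle,\qquad \hat\nu=k\|U\|_4^2+\frac{\gamma kp}N.$$
For $w\ge2$, let $m=w\wedge n$ and $H_r=X_{t+r}X_{t+r}^\top-X_{t+1-r}X_{t+1-r}^\top$, and set
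$$V_t=\frac1{(m-1)\hat\nu}\sum_{1\le r\ne r'\le m}\mathcal Q(H_r,H_{r'}).\tag{2.3}$$

> **Algorithm 1** (decision at time $t$, with critical values $\zeta,\zeta'$)
>
> 1. Compute $\hat\Omega$ from the first block and $U$ from the second.
> 2. Compute $\tilde T_t$ and $V_t$ from the third block and the window.
> 3. Return $\tilde\Xi_t=\mathbf 1(\tilde T_t\ge\zeta\ \text{ or }\ V_t\ge\zeta')$.

The statistic $V_t$ is a weighted relative of the U-statistic in [LC12]. Combining a pivotal statistic with one that rarely rejects under the null is the power enhancement principle of [FLY15].

## 3 Asymptotic analysis of $\Xi_t$: known $\Omega$

### 3.1 Distribution of $T_t$ under $\mathbb H_{0,t}$

**Theorem 3.1.** *Let $\Omega'=\Omega$ be positive definite with $\|R\|=o(\sqrt p)$. Then $T_t\to\mathcal N(0,1)$ in distribution, for every sequence $w\ge1$.*

**Remark 3.1.** We have $\|R\|\le M/\alpha$ on $\mathcal W$, and $\|R\|\le d+1$ for any graph of maximum degree $d$. So either of the two conditions in Assumption 3.1 of [KMA20] is sufficient by itself. For a bipartite graph the spectrum of $R$ is positive and symmetric about $1$, so $\|R\|<2$. In particular the theorem covers star graphs, which [KMA20] treated only by simulation.

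### 3.2 Distribution of $T_t$ under $\mathbb H_{1,t}$

The next result describes the benchmark for Section 4. Put $\mu=p\bar\Psi_p/\sigma$.

**Proposition 3.2.** *Let $\Omega\in\mathcal C$ and $\Omega'\in\mathcal W$. Then $\mu\asymp w\sqrt p\,\bar\Psi_p$. If $\mu\to\infty$, then $T_t\to\infty$ in probability. If $\mu$ is bounded, there are deterministic $v_p\asymp1$ such that $(T_t-\mu)/v_p\to\mathcal N(0,1)$ in distribution.*

## 4 Asymptotic analysis of $\tilde\Xi_t$: unknown $\Omega$

We begin with the null distribution, for which a very short burn-in is enough.

**Theorem 4.1.** *Let $\Omega'=\Omega\in\mathcal C$ and $w\ge1$, and use the pilot (P1). If $N/(w+\log p)\to\infty$, then $\tilde T_t-T_t\to0$ in probability. In particular $\tilde T_t\to\mathcal N(0,1)$ in distribution.*

To compare Algorithm 1 with the oracle test, define
$$\rho=\frac{\gamma k\sqrt p}N+\frac{\log p}{p^{1/4}}.$$

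**Theorem 4.2.** *Let $\Omega\in\mathcal C_d$, $\Omega'\in\mathcal W$ and $w\ge2$. Use either pilot, with $\zeta=z_{\pi_0}$ and $\zeta'=\rho^{-1/2}$. Assume that*
$$(w+\gamma k\sqrt p)/N\to0;\tag{4.1}$$
*for $\gamma=1$ this is equivalent to $N/N^\star\to\infty$.*

*(a) Under $\mathbb H_{0,t}$, $\mathbb P(\tilde\Xi_t\ne\Xi_t)\to0$. Hence $P_{\rm FA}(\tilde\Xi_t)\to\pi_0$.*

*(b) Under every sequence of alternatives, $\mathbb P(\Xi_t=1,\tilde\Xi_t=0)\to0$. Hence $P_{\rm MD}(\tilde\Xi_t)\le P_{\rm MD}(\Xi_t)+o(1)$.*

*(c) If (4.1) is replaced by $wk\sqrt p\,(\log p)/N\to0$, both conclusions hold for the simpler test $\mathbf 1(\tilde T_t\ge z_{\pi_0})$, for every $w\ge1$.*

Condition (1.1) implies the condition in (c). Our main result gives the exact cost of not knowing $\Omega$.

**Theorem 4.3.** *There are constants $c,C,p_0$, depending only on $\alpha,M,\pi_0,\pi_1$, such that the following hold for $p\ge p_0$ and $1\le d\le p-1$.*

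*(a) Let $w\ge2$ and $N\ge w\vee\log^6p$. With either pilot and suitable constant critical values, Algorithm 1 has $P_{\rm FA}\le\pi_0$ on $\mathcal C_d$. It has $P_{\rm MD}\le\pi_1$ whenever $\Omega\in\mathcal C_d$, $\Omega'\in\mathcal W$ and*
$$\bar\Psi_p\ge\frac Cw\Big(\frac1{\sqrt p}+\frac{\gamma k}N\Big).$$

*(b) For all $w,N\ge1$,*
$$\psi^\star\ge c\Big(\frac1{(w\wedge N)\sqrt p}+\frac{d\wedge\sqrt{N+w}}{w(N+w)}\Big).$$

*Consequently, under the conditions of (a),*
$$\psi^\star\asymp\frac1w\Big(\frac1{\sqrt p}+\frac{d\wedge\sqrt N}N\Big).\tag{4.2}$$

**Corollary 4.4.** *Let $w\ge2$ and $N^\star=w+\min(d\sqrt p,p)$. If $N\ge N^\star$ and $p$ is large, then $\psi^\star\asymp1/(w\sqrt p)$, with constants as in Theorem 4.3. If $N/N^\star\to0$, then $w\sqrt p\,\psi^\star\to\infty$.*

**Remark 4.1.** The lower bound $c/(w\sqrt p)$ is proved with $\Omega$ fixed. The oracle rate of [KMA20] is therefore minimax optimal, which answers the lower-bound question in their Section 6.

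**Remark 4.2.** The pilot (P1) is computable in polynomial time and loses at most a factor $\log p$ in the second term of (4.2). It loses nothing when $N\ge d^2\log^2p$. In particular it attains the optimal burn-in for all $d\le\sqrt p/\log^2p$. Outside this range the sharp bound uses (P2), for which we claim no efficient algorithm.

**Remark 4.3.** In [KMA20] the post-change matrix is also required to lie in $\mathcal C$. Our upper bounds apply to this smaller class. The proof of Theorem 4.3(b) shows that the lower bound holds there with $d$ replaced by $d\wedge w$. So $N^\star$ remains the exact order in the smaller class whenever $w\ge d\wedge\sqrt p$.

## 5 Future directions

We have determined the burn-in needed to detect changes in $\bar\Psi_p$ at the oracle rate. Three questions remain.

(a) Can (4.2) be attained in polynomial time when $d^2\log^2p\gg N$?

(b) What is the exact burn-in when $\Omega'$ is restricted to $\mathcal C$ and $w\ll d\wedge\sqrt p$?

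(c) As in [KMA20], our error probabilities refer to the decision at a given time. A run-length analysis would require the joint law of the statistics over overlapping windows.

## 6 Proofs

We use the identity
$$f(xy)=f(x)+f(y)+(x-1)(y-1),\tag{6.1}$$
and the notation $\chi(v)$ and $L(u)$ of Appendix A. Write $(X_{t+1},\dots,X_{t+w})=\Sigma'^{1/2}Z$ with $Z$ standard Gaussian, and let $u_s$ be the unit vector in the direction of $\Sigma'^{1/2}\omega_s$. Then $\omega_s^\top S_+\omega_s/\Omega_{ss}=(1+\Delta_s)\chi(u_s)$, so
$$T_t=\mu+\frac{L(u)}\sigma+\Upsilon,\qquad \Upsilon=\frac1\sigma\sum_s\Delta_s(\chi(u_s)-1).\tag{6.2}$$

### 6.1 The oracle test

**Proof of Theorem 3.1.** Under the null, $T_t=L(u)/\sigma$, the Gram matrix of $u$ is $R$, and $\sigma^2=\operatorname{var}L(u)$. Apply Lemma A.2(b). ∎

**Proof of Proposition 3.2.** By Lemma A.1, $0\le h_w(x)\le x^2$, $h_w(1)=1$ and $g_2(w)\asymp1/w$. Since $\|R\|_{1\to1}\le M/\alpha$, we get $\sigma\asymp\sqrt p/w$, which gives the first claim.

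The Gram matrix of $u$ has norm at most $(M/\alpha)^3$. By Lemma A.2, $L(u)/\sigma$ has standard deviation $v_p\asymp1$, and $L(u)/(\sigma v_p)\to\mathcal N(0,1)$. By Lemma B.1,
$$\operatorname{var}\Upsilon\le C\|\Delta\|^2/(w\sigma^2)\le C\mu/\sqrt p.\tag{6.3}$$
The other claims follow from (6.2) and Chebyshev's inequality. ∎

### 6.2 Upper bounds

Throughout this subsection $\Omega\in\mathcal C$, $\Omega'\in\mathcal W$ and $N\ge w\vee27$. Thus $n\ge9$, $n\asymp N$ and $m\asymp w$. Let $\mathcal P$ be the $\sigma$-field of the first two blocks. Put $E=\hat\Omega-\Omega$, with columns $\varepsilon_s$, and define the $\mathcal P$-measurable quantities
$$\hat\Delta_s=\frac{\hat\omega_s^\top D\hat\omega_s}{\hat\omega_s^\top\Sigma\hat\omega_s},\qquad\hat\mu=\frac1{\hat\sigma}\sum_sf(1+\hat\Delta_s),\qquad\theta=\frac{m\,\mathcal Q(D,D)}{\hat\nu}.$$
Under the null, $\hat\mu=\theta=0$.

Either pilot is obtained from a member of $\mathcal C$ by deleting a symmetric, possibly empty, set of off-diagonal entries. The normalized version of a member of $\mathcal C$ has smallest eigenvalue at least $\alpha/M$. Hence, deterministically,
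$$\|\hat\Omega\|\le\|\hat\Omega\|_{1\to1}\le M,\quad\hat\Omega_{ss}\ge\alpha,\quad\|\hat R\|_{1\to1}\le\frac M\alpha,\quad|\hat R_{sj}|\le1-\frac\alpha M\ \ (s\ne j).\tag{6.4}$$
The same bounds hold for $\Omega$ and $R$. It follows that $\hat\sigma\asymp\sqrt p/w$, $\|E\|\le\|E\|_{1\to1}\le2M$ and $\|\varepsilon_s\|^2\le2M\|E\|_\infty$.

Let $\hat u_s$ be the unit vector in the direction of $\Sigma'^{1/2}\hat\omega_s$. The Gram matrix of $\hat u$ has norm at most $(M/\alpha)^3$, and the same is true with $\Sigma$ in place of $\Sigma'$.

**Lemma 6.1.** *We have $\tilde T_t=\hat\mu+L(\hat u)/\hat\sigma+\hat\Upsilon$. Given $\mathcal P$, the last two terms are centered, and*
$$\operatorname{var}\frac{L(\hat u)}{\hat\sigma}\le C,\qquad\operatorname{var}\hat\Upsilon\le C\Big(\frac wN+\frac{\hat\mu}{\sqrt p}\Big),\qquad\operatorname{var}\Big(\frac{L(\hat u)}{\hat\sigma}-\frac{L(u)}\sigma\Big)\le C\|E\|_\infty^{1/4}.$$
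*Moreover $|\hat\sigma/\sigma-1|\le C\|E\|_\infty$.*

*Proof.* Condition on $\mathcal P$. Then $F_s=(1+\hat\Delta_s)\chi_sB_s$, where $\chi_s=\chi(\hat u_s)$ and $B_s\sim(n-2)/\chi_n^2$ is a function of the third block. These two variables are independent and have mean one. So $\mathbb Ef(\chi_sB_s)=g_1(w)-g_1(n)+\log\frac n{n-2}$, which is the centering in (2.2). By (6.1), the decomposition holds with $\hat\sigma\hat\Upsilon$ equal to the centered sum of
$$f(B_s)+(\chi_s-1)(B_s-1)+\hat\Delta_s(\chi_sB_s-1).$$
By Lemma A.3, the $s$-th term has variance at most $C\{(wN)^{-1}+\hat\Delta_s^2/w\}$. Lemma B.1 now gives the bound on $\operatorname{var}\hat\Upsilon$, and Lemma A.2(a) gives the first variance bound.

By Lemma A.1, $|h_w'(x)|\le\sup_{l\ge2}2l|x|^{2l-1}\le C|x|$ for $|x|\le1-\alpha/M$. Using (6.4),
$$\Big|\sum_{s,j}h_w(\hat R_{sj})-\sum_{s,j}h_w(R_{sj})\Big|\le C\|\hat R-R\|_\infty\sum_{s\ne j}(|\hat R_{sj}|+|R_{sj}|)\le Cp\|E\|_\infty.$$
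This proves the bound on $\hat\sigma/\sigma$. Finally, $\|\hat u_s-u_s\|\le C\|\varepsilon_s\|\le C\|E\|_\infty^{1/2}$, so Lemma A.2(c) gives the third variance bound. ∎

**Proof of Theorem 4.1.** Under the null, $\mu=\hat\mu=\Upsilon=0$. By Lemma B.2, $\|E\|_\infty\le C\lambda\to0$ with probability at least $1-1/p$. Lemma 6.1 and (6.2) give $\tilde T_t-T_t\to0$ in probability. Theorem 3.1 gives the limit law. ∎

**Lemma 6.2.** *For $w\ge2$, $\mathbb E(V_t\mid\mathcal P)=\theta$ and $\operatorname{var}(V_t\mid\mathcal P)\le C(1+\theta)$.*

*Proof.* Given $\mathcal P$, the $H_r$ are i.i.d. with mean $D$, which gives the mean of $V_t$. A centered Gaussian vector $X$ with covariance at most $\alpha^{-1}I$ satisfies $\operatorname{var}(X^\top AX)\le2\alpha^{-2}\|A\|_F^2$. So the covariance operator $\mathcal V$ of $H_1$ has norm at most $4\alpha^{-2}$.

Write $\mathcal Q(A,B)=\langle A,\mathcal KB\rangle$. Then $\mathcal K=k\mathcal R^*\mathcal D\mathcal R+(\gamma k/N)\mathrm{Id}$, where $\mathcal RA=A\hat\Omega$ and $\mathcal D$ multiplies entry $(j,s)$ by $U_{js}^2$. Thus $\mathcal K\succeq0$ and
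$$\|\mathcal K\|\le\|\mathcal K\|_{\rm HS}\le kM^2\|U\|_4^2+\gamma kp/N\le C\hat\nu.$$
Hoeffding's variance formula for U-statistics gives
$$\operatorname{var}\Big(\frac{\hat\nu V_t}m\,\Big|\,\mathcal P\Big)=\frac4m\langle\mathcal KD,\mathcal V\mathcal KD\rangle+\frac{2\operatorname{tr}[(\mathcal K\mathcal V)^2]}{m(m-1)}\le C\Big(\frac{\hat\nu\,\mathcal Q(D,D)}m+\frac{\hat\nu^2}{m^2}\Big).$$
Multiply by $m^2/\hat\nu^2$. ∎

The next lemma is the main step. It says that any signal lost by $\tilde T_t$ appears in $V_t$.

**Lemma 6.3.** *Let $\Omega\in\mathcal C_d$, $N\ge\log^6p$ and $x\ge1$. There is an event in $\mathcal P$ of probability at least $1-1/p-2/x$ on which $\|E\|_\infty\le C\lambda$ and*
$$|\sqrt{\hat\mu}-\sqrt\mu|\le C\big(x\sqrt{\rho\theta}+\lambda\sqrt\mu\big).$$

*Proof.* Condition on the first block and assume that the event of Lemma B.2 holds. Expectations below are over the second block. Put
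$$\delta_s=\hat\omega_s^\top D\hat\omega_s-\omega_s^\top D\omega_s=2\varepsilon_s^\top D\hat\omega_s-\varepsilon_s^\top D\varepsilon_s.$$

*Step 1: reduction to $\|\delta\|$.* We have $\hat\omega_s^\top\Sigma\hat\omega_s-\Omega_{ss}=2E_{ss}+\varepsilon_s^\top\Sigma\varepsilon_s=O(\lambda)$ and $\hat\omega_s^\top\Sigma\hat\omega_s\ge\alpha^2/M$. Hence $\|\hat\Delta-\Delta\|\le C(\|\delta\|+\lambda\|\Delta\|)$. The function $\sqrt f$ is Lipschitz on $[\alpha/M,M/\alpha]$, because $|f'|\le C\sqrt f$ there. The triangle inequality and $|\hat\sigma/\sigma-1|\le C\lambda$ yield
$$|\sqrt{\hat\mu}-\sqrt\mu|\le C\big(\|\delta\|/\sqrt\sigma+\lambda\sqrt\mu\big).\tag{6.5}$$

*Step 2: the structure of the pilot error.* Let $J_s=\{j:|E_{js}|>N^{-1/2}\}$. By Lemma B.2(b) and $\|E\|_{1\to1}\le2M$,
$$\sum_j(1\wedge NE_{js}^2)\le(2d+1)\wedge2M\sqrt N\le Ck.$$
Together with Lemma B.2(a), this gives
$$|J_s|\le Ck,\qquad\|(\varepsilon_s)_{J_s^c}\|^2\le\frac{Ck}N,\qquad\|\varepsilon_s\|^2\le\frac{Ck\log p}N.\tag{6.6}$$
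Split $J_s$ into boundedly many sets of size at most $k$. Lemma B.2(c) and the symmetry of $E$ then give $\|E_{:,J_s}\|^2=\|E_{J_s,:}\|^2\le C\gamma/\log p$. Since $\|E\varepsilon_s\|\le\|E_{:,J_s}\|\|\varepsilon_s\|+2M\|(\varepsilon_s)_{J_s^c}\|$, we obtain
$$\|E\varepsilon_s\|^2\le\frac{C\gamma k}N,\qquad\|(E\Sigma\varepsilon_s)_{J_s}\|^2\le\frac{C\gamma k}N.\tag{6.7}$$

*Step 3: the quadratic term.* The Gram matrix of the matrices $\varepsilon_s\varepsilon_s^\top$ has entries $\langle\varepsilon_s,\varepsilon_j\rangle^2\ge0$ and row sums $\|E\varepsilon_s\|^2$. Its operator norm is at most its largest row sum. Therefore
$$\sum_s(\varepsilon_s^\top D\varepsilon_s)^2\le\frac{C\gamma k}N\|D\|_F^2\le C\mathcal Q(D,D).$$

*Step 4: the linear term.* Direct expansion gives
$$U=E+E\Sigma E+\xi,\qquad\xi=\hat\Omega(S_2-\Sigma)\hat\Omega.$$
Each $\xi_{js}$ is an average of $n$ centered i.i.d. variables with bounded fourth moment, so $\mathbb E\xi_{js}^4\le CN^{-2}$. Write $\varepsilon_s=(U_{:,s})_{J_s}+\varrho_s$, where
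$$\varrho_s=(\varepsilon_s)_{J_s^c}-(E\Sigma\varepsilon_s)_{J_s}-(\xi_{:,s})_{J_s}.$$
By (6.6) and (6.7), $\mathbb E\|\varrho_s\|^2\le C\gamma k/N$. The Cauchy–Schwarz inequality gives
$$\sum_s(\varepsilon_s^\top D\hat\omega_s)^2\le2\sum_s|J_s|\sum_jU_{js}^2(D\hat\Omega)_{js}^2+2\sum_s\|\varrho_s\|^2\|D\hat\omega_s\|^2.$$
The first sum is at most $C\mathcal Q(D,D)$. The second has expectation at most $C(\gamma k/N)\|D\|_F^2$. By Markov's inequality and Step 3, with probability at least $1-1/x$,
$$\|\delta\|^2\le Cx\,\mathcal Q(D,D).\tag{6.8}$$

*Step 5: the size of $\hat\nu$.* The entries of $E+E\Sigma E$ are $O(\lambda)$, because $\|\varepsilon_s\|^2\le C\lambda$. By (6.6), its columns have squared norm $O(k\lambda^2)$. Hence $\mathbb E\|U\|_4^4\le C(pk\lambda^4+p^2/N^2)$, and
$$\mathbb E\hat\nu\le C\Big(\frac{\gamma kp}N+\frac{k^{3/2}\sqrt p\,\log p}N\Big).$$
If $k\le\sqrt p$, the second term is at most $Ckp/N$. If $k>\sqrt p$, then $N>p$ and $k^{3/2}/N\le N^{-1/4}$, so the second term is at most $p^{1/4}\log p$. Thus $\hat\nu\le Cx\rho\sqrt p$ with probability at least $1-1/x$.

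When this bound and (6.8) both hold, $\|\delta\|^2/\sigma\le Cx\theta\hat\nu/(m\sigma)\le Cx^2\rho\theta$. Substitute in (6.5). ∎

**Proof of Theorem 4.2.** Condition (4.1) implies $w/N\to0$, $\rho\to0$ and $N/\sqrt p\to\infty$. In particular $\lambda\to0$, and $N\ge\log^6p$ for large $p$.

(a) By Lemma 6.2, $\mathbb P(V_t\ge\zeta')\le C\rho\to0$. As in the proof of Theorem 4.1, $\tilde T_t-T_t\to0$ in probability. The limit law of $T_t$ is continuous, so the claim follows.

(b) On $\{\theta\ge2\zeta'\}$, Lemma 6.2 gives
$$\mathbb P(V_t<\zeta'\mid\mathcal P)\le C(1+\theta)/\theta^2\le C\sqrt\rho.$$
Take $x=\rho^{-1/8}$ in Lemma 6.3, so that its event has probability tending to one. Let $\mathcal G$ be the intersection of that event with $\{\theta<2\zeta'\}$. On $\mathcal G$,
$$|\sqrt{\hat\mu}-\sqrt\mu|\le o(1)\,(1+\sqrt\mu),\tag{6.9}$$
where the $o(1)$ is deterministic. It remains to show that $\mathbb P(\mathcal G,\,T_t\ge\zeta,\,\tilde T_t<\zeta)\to0$. By passing to subsequences, we may assume that $\mu\to\infty$ or that $\mu$ is bounded.

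If $\mu\to\infty$, then eventually $\hat\mu\ge\mu/2$ on $\mathcal G$. Lemma 6.1 and Chebyshev's inequality give $\mathbb P(\mathcal G,\tilde T_t<\zeta)\to0$.

If $\mu$ is bounded, then $\hat\mu-\mu\to0$ uniformly on $\mathcal G$. Lemma 6.1, (6.2) and (6.3) give $\mathbb P(\mathcal G,|\tilde T_t-T_t|>\epsilon)\to0$ for each $\epsilon>0$. By Proposition 3.2, $\mathbb P(|T_t-\zeta|\le\epsilon)\le C\epsilon+o(1)$. Let $\epsilon\to0$.

(c) Again $w/N\to0$ and $N/\sqrt p\to\infty$. On the event of Lemma B.2, the bound $|\delta_s|\le C\|\varepsilon_s\|$ and (6.6) give $\|\delta\|^2/\sigma\le Cwk\sqrt p\,(\log p)/N\to0$. By (6.5), inequality (6.9) holds on this event. The arguments above apply without $V_t$. ∎

**Proof of Theorem 4.3(a).** Under the null, Lemmas 6.1 and 6.2 show that both statistics are centered with variance at most $C$. So $\zeta=\zeta'=\sqrt{2C/\pi_0}$ gives $P_{\rm FA}\le\pi_0$.

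By the same lemmas and Chebyshev's inequality, there is $K=K(\alpha,M,\pi_0,\pi_1)$ such that $\mathbb P(\tilde\Xi_t=0\mid\mathcal P)\le\pi_1/2$ whenever $\hat\mu\vee\theta\ge K$. Apply Lemma 6.3 with $x=8/\pi_1$. For large $p$ its event has probability at least $1-\pi_1/2$. Since $\lambda\le\log^{-5/2}p$, the term $C\lambda\sqrt\mu$ can be absorbed, and on this event
$$\mu\le Cx^2(1+\rho)(\hat\mu\vee\theta).$$
Now $\mu\asymp w\sqrt p\,\bar\Psi_p$ and $1+\rho\le C(1+\gamma k\sqrt p/N)$. The stated lower bound on $\bar\Psi_p$, with a large enough constant, therefore forces $\hat\mu\vee\theta\ge K$. ∎

### 6.3 Lower bounds

**Proof of Theorem 4.3(b).** Let $\eta\in(0,1/4]$ be a small constant, chosen in terms of $\alpha,M,\pi_0,\pi_1$. All the matrices we construct satisfy $\|\Omega-I\|_{1\to1}\le C\eta$ and $\|\Omega'-I\|\le C\eta$. Multiplying both by $(\alpha+M)/2$ places them in $\mathcal C$ and $\mathcal W$. This changes neither $\bar\Psi_p$ nor any divergence.

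Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under priors on null pairs and on alternative pairs. Suppose that the second prior gives mass at most $\epsilon_0$ to $\{\bar\Psi_p<\psi\}$. Then the worst-case errors of any test sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-\epsilon_0$. So $\psi^\star\ge\psi$ as soon as $\mathrm{TV}(\mathbb P_0,\mathbb P_1)+\epsilon_0<1-\pi_0-\pi_1$.

*Step 1: diagonal changes.* This is the classical mixture argument of [IS03]. Let $\tau_1,\dots,\tau_p$ be independent uniform signs. Take $\Sigma=I$ and $\Sigma'=I+b\operatorname{diag}(\tau)$ with $b^2=\eta^2/(w\sqrt p)$, so that $\bar\Psi_p\asymp b^2$. Against the null $\Sigma=\Sigma'=I$, Lemma B.3 gives
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\big[\mathbb E(1-\tau_1b^2)^{-w/2}\big]^p\le e^{8\eta^4}.$$
Hence $\psi^\star\ge c/(w\sqrt p)$. Exchanging the roles of the two samples gives $\psi^\star\ge c/(N\sqrt p)$.

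For the rest of the proof put $n_*=N+w$, and redefine $k=d\wedge\lfloor\sqrt{n_*}\rfloor$. We must show that $\psi^\star\ge ck/(wn_*)$. By Step 1 we may assume $k/n_*>p^{-1/2}$. Since $k^2\le n_*$, this forces $k<\sqrt p$.

*Step 2: a random pre-change graph.* Let $\ell=\lfloor p/(2k)\rfloor$ and $q=\lfloor k\ell/2\rfloor$. For large $p$ we have $\ell\ge p/(4k)$, $q\ge p/8$ and $q+k\ell\le p$. We use only $q+k\ell$ coordinates. The others are independent standard normal under both hypotheses.

Divide $k\ell$ columns into $k$ groups of size $\ell$, and call a pair (row, group) a *slot*. Let $A$ be uniform on the $q\times k\ell$ matrices with entries in $\{0,\pm1\}$ that have exactly one nonzero entry in each slot and at most $k$ in each column. This set is nonempty because $q\le k\ell$. Denote the rows of $A$ by $a_1,\dots,a_q$.

Given all slots but one, at most $(q-1)/k<\ell/2$ columns in the group of the remaining slot are full. This has two consequences.

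1. Given the other slots, one slot is uniform on at least $\ell$ signed values. Two slots in the same row are jointly uniform on at least $\ell^2$ values.
2. $\mathbb E(a_sa_s^\top\mid a_1,\dots,a_{s-1})\preceq(2/\ell)I$. Indeed, the off-diagonal entries vanish by the symmetry of the signs, and each column is selected with probability at most $2/\ell$.

Under both hypotheses the pre-change precision matrix is
$$\Omega_A=\Sigma_A^{-1}=\begin{pmatrix}I&\epsilon A\\ \epsilon A^\top&I\end{pmatrix},\qquad\epsilon=\frac\eta{\sqrt{n_*}}.$$
It has degree at most $k\le d$, and $\|\Omega_A-I\|_{1\to1}\le k\epsilon\le\eta$. Under the null, $\Omega'=\Omega_A$.

*Step 3: the change.* Apply Lemma B.5 with $v=2/\ell$. It gives $g_s\in\{0,1\}$, each a function of $a_1,\dots,a_s$, such that
$$\sum_sg_sa_sa_s^\top\preceq12kI,\qquad\mathbb P\Big(\sum_sg_s<q/4\Big)\le4/q.$$
Let $\tau_1,\dots,\tau_q$ be independent uniform signs, independent of $A$, and now put $b=\eta/\sqrt{kw}$. Let $B$ have rows $\beta_s=b\tau_sg_sa_s$. Then $\|\beta_s\|^2\le\eta^2/w$ and $\|B\|^2\le12\eta^2/w$. Under the alternative, set
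$$\Sigma'=\Sigma_A+\tfrac12\Lambda,\qquad\Lambda=\begin{pmatrix}BB^\top-\operatorname{diag}(BB^\top)&B\\B^\top&0\end{pmatrix}.$$
Since $\|\Lambda\|\le\|B\|+\|B\|^2$, we have $\|\Omega'-I\|\le C\eta$.

If $k\le w$, the absolute row and column sums of $B$ are at most $kb\le\eta$. The Neumann series then gives $\|\Omega'-I\|_{1\to1}\le C\eta$. Running the proof with $d\wedge w$ in place of $d$ therefore proves Remark 4.3.

For $s\le q$, the column $\omega_s$ consists of the $s$-th coordinate vector followed by $\epsilon a_s$. Hence $\Delta_s=\epsilon\langle\beta_s,a_s\rangle=\epsilon bk\tau_sg_s$. With probability at least $1-4/q$,
$$\bar\Psi_p\ge\frac cp\cdot\frac q4\,\epsilon^2b^2k^2\ge\frac{c'\eta^4k}{wn_*}.\tag{6.10}$$

*Step 4: a more informative experiment.* Given $A$, let $\mathbf Z=(Z_1,\dots,Z_{n_*})$ be i.i.d. $\mathcal N(0,\Sigma_A-I/2)$, independent of $\tau$. Note that $\Sigma_A-I/2\succeq0.3I$.

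Generate the observations as $Z_i+W_i/\sqrt2$. The $W_i$ are standard normal, except in the window under the alternative, where their covariance is $I+\Lambda$. The pre-change $W_i$ are independent of everything else under both hypotheses. So it suffices to bound the divergence $\mathrm{KL}$ of the alternative law from the null law of $\mathbf Z$ and the $w$ vectors $W_i$ in the window.

Arrange these $w$ vectors as the columns of a matrix. Call its first $q$ rows $y_1,\dots,y_q\in\mathbb R^w$, and call the remaining $k\ell\times w$ block $G$. Under the null, all these entries are standard normal and independent of $\mathbf Z$. Under the alternative they can be generated as
$$y_s=G^\top\beta_s+\sqrt{1-\|\beta_s\|^2}\;\xi_s,$$
where $G,\xi_1,\dots,\xi_q$ are independent standard Gaussian and independent of $(A,\tau,\mathbf Z)$. The pair $(\mathbf Z,G)$ has the same law under both hypotheses.

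Let $\mathcal F_s=\sigma(\mathbf Z,a_1,\dots,a_{s-1})$. With all conditional laws taken under the alternative,
$$\mathrm{KL}=\sum_s\mathbb E\,\mathrm{KL}\big(\mathcal L(y_s\mid\mathbf Z,G,y_{<s})\,\|\,\mathcal N(0,I_w)\big)\le\sum_s\mathbb E\,\mathrm{KL}\big(\mathcal L(y_s\mid\mathcal F_s,G)\,\|\,\mathcal N(0,I_w)\big).$$
The equality is the chain rule. For the inequality, first add $a_{<s}$ to the conditioning, which increases each term by convexity. Then drop $y_{<s}$. This is allowed because $y_{<s}$ is a function of $(a_{<s},G)$ and of $(\tau_{<s},\xi_{<s})$, and the latter pair is independent of $(A,\mathbf Z,G,\tau_s,\xi_s)$.

Since $G$ is independent of $\mathcal F_s$, the $s$-th term is the expected divergence of $\mathcal L(y_s,G\mid\mathcal F_s)$ from the standard Gaussian law. We bound it by the $\chi^2$ divergence. Given $\beta_s$, the pair $(y_s,G)$ consists of $w$ independent Gaussian vectors with covariance $\begin{pmatrix}1&\beta_s^\top\\ \beta_s&I\end{pmatrix}$. Let $(a_s',\beta_s')$ be a conditionally independent copy of $(a_s,\beta_s)$ given $\mathcal F_s$. Lemma B.3 and an average over $\tau_s$ give
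$$\mathrm{KL}\le\sum_s\Big(\mathbb E(1-\langle\beta_s,\beta_s'\rangle)^{-w}-1\Big)\le\frac{8\eta^4}{k^2}\sum_s\mathbb E\langle a_s,a_s'\rangle^2.\tag{6.11}$$

**Claim 1.** $\mathbb E\langle a_s,a_s'\rangle^2\le Ck^2/p$.

Given Claim 1, (6.11) yields $\mathrm{KL}\le C\eta^4$. Pinsker's inequality and (6.10) then complete the proof, for small $\eta$ and large $p$.

*Proof of Claim 1.* If $A$ and $\bar A$ differ in at most two slots, then $\|\Omega_A-\Omega_{\bar A}\|_F\le4\epsilon$, and so $\|\Sigma_A-\Sigma_{\bar A}\|_F\le C\epsilon$. Let $\varphi_A$ be the density of $\mathbf Z$ given $A$. After whitening, Lemma B.3(a) gives, for small $\eta$,
$$\int\varphi_A^2/\varphi_{\bar A}\le\exp(Cn_*\epsilon^2)=\exp(C\eta^2)\le2.\tag{6.12}$$

Next,
$$\mathbb E\langle a_s,a_s'\rangle^2=\sum_{i,j}\mathbb E\big[\mathbb E(A_{si}A_{sj}\mid\mathcal F_s)^2\big].$$
Fix an ordered pair of groups, possibly equal, and consider the terms with $i$ in the first and $j$ in the second. Let $\vartheta$ be the value of the corresponding one or two slots of row $s$. Let $\mathcal H\supset\mathcal F_s$ be generated by $\mathbf Z$ and all other slots.

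Each pair $(i,j)$ is selected by at most four values of $\vartheta$, and each value selects exactly one pair. By Jensen's inequality and Cauchy–Schwarz, these terms sum to at most
$$4\,\mathbb E\sum_{\vartheta_0}\mathbb P(\vartheta=\vartheta_0\mid\mathcal H)^2.$$
Apply Lemma B.4 conditionally on the other slots, using (6.12) and consequence 1 of Step 2. The last expression is at most $8/\ell$ for equal groups and $8/\ell^2$ for distinct groups. The total is at most $8(k/\ell+k^2/\ell^2)$. The claim follows because $k/\ell\le4k^2/p\le4$. ∎

Equation (4.2) follows from part (b) and from part (a) with the pilot (P2).

**Proof of Corollary 4.4.** Here constants may depend on $\pi_0,\pi_1$. If $N\ge N^\star$, then $N\ge w\vee\sqrt p$ and $(d\wedge\sqrt N)/N\le p^{-1/2}$. So (4.2) gives the first claim.

For the second, suppose that $w\sqrt p\,\psi^\star\le K$ along a subsequence, with $K\ge1$. The first term in Theorem 4.3(b) gives $N+w\le CKN$. The second gives $N+w\ge cK^{-2}\min(d\sqrt p,p)$. Hence $N\ge cK^{-3}N^\star$ along the subsequence, which contradicts $N/N^\star\to0$. ∎

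## Appendix A. Auxiliary results on functions of chi-square variables

Let $Z$ be a $p\times w$ standard Gaussian matrix, and put $\chi(v)=\|Z^\top v\|^2/w$ for a unit vector $v$. For unit vectors $u=(u_1,\dots,u_p)$ with Gram matrix $\Gamma(u)$, define
$$L(u)=\sum_s[f(\chi(u_s))-g_1(w)],\qquad\Phi_j(u)=\sum_su_s^{\otimes j}.$$
Let $\mathbf I_j$ be the multiple Wiener integral of order $j$ with respect to $Z$. Integrals of different orders are orthogonal, and $\operatorname{var}\mathbf I_j(\varphi)=j!\|\varphi\|^2$ for symmetric $\varphi$; see [NP12]. Norms of tensors are Euclidean. We also use Schur's inequality: $\|A\circ B\|\le\|A\|$ when $A\succeq0$ and $B$ is a correlation matrix. Constants in this appendix are absolute.

**Lemma A.1.** *We have $g_2(w)\asymp1/w$. There are weights $c_l=c_l(w)>0$, $l\ge2$, with*
$$\sum_lc_l=1,\qquad c_2\ge c,\qquad c_l\le Cl^{-3/2},$$
*and symmetric tensors $\phi_l\in(\mathbb R^w)^{\otimes2l}$ with $(2l)!\|\phi_l\|^2=1$, such that*
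$$L(u)=g_2(w)\sum_{l\ge2}\sqrt{c_l}\;\mathbf I_{2l}(\Phi_{2l}(u)\otimes\phi_l),\qquad h_w(x)=\sum_{l\ge2}c_lx^{2l}.$$

*Proof.* Put $a=w/2$ and let $Y\sim\mathrm{Gamma}(a)$. The Laguerre polynomials $P_l$ with parameter $a-1$ form an orthogonal basis for this law, with $\mathbb EP_l(Y)^2=(a)_l/l!$. Here $(a)_l$ is the rising factorial. Rodrigues' formula and $l$ integrations by parts give $\mathbb E[-P_l(Y)\log Y]=1/l$ for $l\ge1$.

In $f(Y/a)$, the linear term cancels the component of $-\log Y$ along $P_1(Y)=a-Y$. For $l\ge2$, the component of degree $l$ has variance $b_l=(l-1)!/(l\,(a)_l)$. We have $b_2=1/(2a(a+1))$ and
$$\frac{b_l}{b_2}=\frac{2(l-1)!}{l\,(a+2)_{l-2}}\le\frac{2(l-1)!}{l\,(5/2)_{l-2}}\le Cl^{-3/2}.$$
So $g_2^2(w)=\sum_{l\ge2}b_l\asymp w^{-2}$, and $c_l=b_l/g_2^2(w)$ has the stated properties.

By Laguerre's differential equation, $z\mapsto P_l(\|z\|^2/2)$ is an eigenfunction of the Ornstein–Uhlenbeck generator on $\mathbb R^w$, with eigenvalue $-2l$. After normalization, it is therefore a multiple integral of order $2l$ with some kernel $\phi_l$. Substituting $z=Z^\top v$ gives the kernel $v^{\otimes2l}\otimes\phi_l$. Summing over $v=u_s$ proves the first formula. Taking the covariance for two unit vectors with inner product $x$ proves the second. ∎

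Part (b) of the next lemma follows the chaos proof of the Breuer–Major theorem [NP12, Chapter 7]. It uses two published results.

- If $\operatorname{var}\mathbf I_j(\varphi_p)=1$ for a fixed $j\ge2$, and the contractions satisfy $\|\varphi_p\otimes_r\varphi_p\|\to0$ for $1\le r<j$, then $\mathbf I_j(\varphi_p)\to\mathcal N(0,1)$ in distribution [NP05].
- Finitely many such sequences of distinct orders converge jointly to independent normal variables [PT05].

**Lemma A.2.**

*(a) $pg_2^2(w)\le\operatorname{var}L(u)\le p\|\Gamma(u)\|g_2^2(w)$.*

*(b) If $\|\Gamma(u)\|=o(\sqrt p)$, then $L(u)/\sqrt{\operatorname{var}L(u)}\to\mathcal N(0,1)$ for every sequence $w$.*

*(c) If $\|\Gamma(u)\|\vee\|\Gamma(\hat u)\|\le\kappa$ and $\max_s\|u_s-\hat u_s\|\le\epsilon$, then $\operatorname{var}(L(u)-L(\hat u))\le C\kappa pg_2^2(w)\sqrt\epsilon$.*

*Proof.* (a) Write $\Gamma=\Gamma(u)$. We have $\operatorname{var}L(u)=g_2^2\sum_lc_l\|\Phi_{2l}\|^2$, and
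$$p\le\|\Phi_{2l}\|^2=\sum_{s,j}\Gamma_{sj}^{2l}\le\|\Gamma\|_F^2\le p\|\Gamma\|.$$

(b) Let $\mathsf U_r$ be the matrix with columns $u_s^{\otimes r}$. Then $\|\mathsf U_r\|^2=\|\Gamma^{\circ r}\|\le\|\Gamma\|$. Flattened into a $p^r\times p^{j-r}$ matrix, $\Phi_j$ equals $\mathsf U_r\mathsf U_{j-r}^\top$, whose operator norm is at most $\|\Gamma\|$. Hence $\|\Phi_j\otimes_r\Phi_j\|\le\|\Gamma\|\|\Phi_j\|$.

Contractions factor over tensor products, and $\|\phi_l\otimes_r\phi_l\|\le\|\phi_l\|^2\le1$. So the contractions of $\Phi_{2l}\otimes\phi_l/\|\Phi_{2l}\|$ have norm at most $\|\Gamma\|/\sqrt p\to0$. Any fixed number of normalized components of $L(u)$ therefore converge jointly to independent standard normal variables. By compactness of the unit sphere of coefficients, each standardized partial sum converges to $\mathcal N(0,1)$.

Finally, $\|\Phi_{2l}\|\le\|\Phi_4\|$ and $c_2\ge c$. So the terms with $l>l_0$ carry a fraction at most $Cl_0^{-1/2}$ of the variance, uniformly in $p$ and $w$. Let $l_0\to\infty$.

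(c) Telescope $\Phi_j(u)-\Phi_j(\hat u)$ into $j$ terms. Up to the order of the factors, each has the form $\sum_su_s\otimes v_s$ or $\sum_s\hat u_s\otimes v_s$ with $\|v_s\|\le\epsilon$. Each therefore has squared norm at most $\kappa p\epsilon^2$. Together with the bound in (a), this gives $\|\Phi_{2l}(u)-\Phi_{2l}(\hat u)\|^2\le4\kappa p(1\wedge l^2\epsilon^2)$. It remains to note that $\sum_ll^{-3/2}(1\wedge l^2\epsilon^2)\le C\sqrt\epsilon$. ∎

**Lemma A.3.** *If $B\sim(n-2)/\chi_n^2$ with $n\ge9$, then $\mathbb EB=1$, $\operatorname{var}B=2/(n-4)$ and $\mathbb Ef(B)^2\le Cn^{-2}$.*

*Proof.* For $j\le4$, $\mathbb EB^j=\prod_{i=1}^j(n-2)/(n-2i)$. This gives the first two claims and $\mathbb EB^4\le C$. Also $0\le f(B)\le B(B^{-1}-1)^2$ and $\mathbb E(B^{-1}-1)^8\le Cn^{-4}$. Apply Cauchy–Schwarz. ∎

## Appendix B. Technical probabilistic results

The first lemma is a standard consequence of the Hermite expansion.

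**Lemma B.1.** *Let $G^{(1)},\dots,G^{(r)}$ be independent centered Gaussian vectors in $\mathbb R^p$, whose covariances are correlation matrices $\Gamma_i$ with $\|\Gamma_i\|\le\kappa$. Let $Y_s$ be a square-integrable function of $(G_s^{(1)},\dots,G_s^{(r)})$. Then $\operatorname{var}\sum_sY_s\le\kappa\sum_s\operatorname{var}Y_s$.*

*Proof.* Expand each $Y_s$ in orthonormal Hermite polynomials indexed by $\mathbf j\in\mathbb N_0^r$. Let $y_{\mathbf j}\in\mathbb R^p$ collect the coefficients of index $\mathbf j$. Then
$$\operatorname{var}\sum_sY_s=\sum_{\mathbf j\ne0}y_{\mathbf j}^\top\big(\Gamma_1^{\circ j_1}\circ\dots\circ\Gamma_r^{\circ j_r}\big)y_{\mathbf j}.$$
Each matrix here has norm at most $\kappa$, by Schur's inequality. ∎

**Lemma B.2.** *Let $\Omega\in\mathcal C_d$, $p\ge3$ and $N\ge27\vee\log^6p$. For either pilot, with probability at least $1-1/p$, the error $E=\hat\Omega-\Omega$ satisfies:*

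*(a) $\|E\|_\infty\le C\lambda$;*

*(b) each column of $E$ has at most $2d+1$ nonzero entries;*

*(c) $\|Ex\|^2\le C\gamma\|x\|^2/\log p$ for every $k$-sparse $x$.*

*For (P1), the condition $N\ge27\vee\log p$ is enough.*

*Proof.* For $n$ i.i.d. vectors from $\mathcal N(0,\Sigma_0)$ in dimension $r$, the sample second-moment matrix is within
$$C\|\Sigma_0\|\big(\sqrt{(r+y)/n}+(r+y)/n\big)$$
of $\Sigma_0$ in operator norm, with probability at least $1-2e^{-y}$ [Ver18, Section 4.7]. Take a union bound over the principal submatrices of size $2j\wedge p$. If $j\log p\le N$, then with probability at least $1-1/(2p)$,
$$\|S_1-\Sigma\|_{(j)}\le C\sqrt j\,\lambda.\tag{B.1}$$
We use (B.1) with $j=1$ and, for (P2), also with $j=k$. The latter is allowed because $k\log p\le\sqrt N\log p\le N$.

*Pilot (P1).* Let $\check\Omega$ be the minimizer. Since $\Omega$ is feasible, $\|S_1\check\Omega-I\|_\infty\le M\|S_1-\Sigma\|_\infty$. As in [CLL11], the identity
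$$\check\Omega-\Omega=\Omega\big[(\Sigma-S_1)\check\Omega+S_1\check\Omega-I\big]$$
gives $\|\check\Omega-\Omega\|_\infty\le2M^2\|S_1-\Sigma\|_\infty\le C_0\lambda$. This defines $C_0$. After thresholding, the support of $\hat\Omega$ is contained in that of $\Omega$, and $\|E\|_\infty\le2C_0\lambda$. So (a) and (b) hold. Also $\|E\|^2\le\|E\|_{1\to1}^2\le C(1\wedge d^2\lambda^2)$, which gives (c).

*Pilot (P2).* Part (b) is immediate. For the other parts we first show that, for symmetric $B$,
$$\|AB\|_{(j)}\vee\|BA\|_{(j)}\le2\|B\|_{1\to1}\|A\|_{(j)}.\tag{B.2}$$
Let $y$ be a $j$-sparse unit vector and $z=By$. Then $\|z\|\le\|B\|_{1\to1}$ and $\|z\|_1\le\sqrt j\|B\|_{1\to1}$. As in [CRT06], split $z$ into $j$-sparse pieces in order of decreasing modulus. Their Euclidean norms sum to at most $\|z\|+\|z\|_1/\sqrt j$. This proves the bound for $AB$, and transposition gives it for $BA$.

Since $\Omega$ is feasible, (B.1) gives $\|\hat\Omega^{-1}-\Sigma\|_{(j)}\le C\sqrt j\,\lambda$ for $j\in\{1,k\}$. Now $E=\Omega(\Sigma-\hat\Omega^{-1})\hat\Omega$, so (B.2) gives $\|E\|_{(j)}\le C\sqrt j\,\lambda$. The case $j=1$ is (a). For a $k$-sparse unit vector $x$,
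$$\|Ex\|^2\le\|E^2\|_{(k)}\le4M\|E\|_{(k)}\le CN^{-1/4}\sqrt{\log p}\le C/\log p,$$
which is (c). ∎

**Lemma B.3.** *Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density.*

*(a) For symmetric $A,B$ of norm less than one,*
$$\int\varphi_{I+A}\,\varphi_{I+B}/\varphi_I=\det(I-AB)^{-1/2}.$$
*If $A=B$ and $\|A\|\le1/2$, this is at most $\exp(\|A\|_F^2)$.*

*(b) If $w\ge1$, $0<v\le w$ and $|x|\le1/(2w)$, then $\frac12[(1-x)^{-v}+(1+x)^{-v}]\le1+8w^2x^2$.*

*Proof.* (a) The matrix $P=(I+A)^{-1}+(I+B)^{-1}-I$ is positive definite. The integral equals $\det[(I+A)P(I+B)]^{-1/2}$, and $(I+A)P(I+B)=I-AB$. The last claim follows from $-\log(1-y)\le2y$ on $[0,1/4]$.

(b) The second derivative of $(1-x)^{-v}$ is at most $16w^2$ on this interval. Apply Taylor's formula. ∎

**Lemma B.4.** *Let $\vartheta$ be uniform on a finite set $\Theta$, and let $Y$ have a positive density $\varphi_i$ given $\vartheta=i$. If $\int\varphi_i^2/\varphi_j\le K$ for all $i,j$, then*
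$$\mathbb E\sum_i\mathbb P(\vartheta=i\mid Y)^2\le K/|\Theta|.$$

*Proof.* The left side equals $|\Theta|^{-1}\int\sum_i\varphi_i^2\big/\sum_j\varphi_j$. The inequality between the arithmetic and harmonic means gives $1/\sum_j\varphi_j\le|\Theta|^{-2}\sum_j1/\varphi_j$. Integrate term by term. ∎

The last lemma is an online form of the upper barrier argument of Batson, Spielman and Srivastava [BSS12].

**Lemma B.5.** *Let $a_1,\dots,a_q$ be nonzero random vectors in $\mathbb R^r$ with $\mathbb E(a_sa_s^\top\mid a_{<s})\preceq vI$. There are $g_s\in\{0,1\}$, each a function of $a_1,\dots,a_s$, such that*
$$\sum_sg_sa_sa_s^\top\preceq4v(r+q)I,\qquad\mathbb P\Big(\sum_sg_s<q/4\Big)\le4/q.$$

*Proof.* Put $P_s=4v(r+s)I-\sum_{i\le s}g_ia_ia_i^\top$. We maintain $P_s\succ0$ and $\operatorname{tr}P_s^{-1}\le1/(4v)$. Both hold for $s=0$.

Let $G=(P_{s-1}+4vI)^{-1}$. Comparing eigenvalues gives $\operatorname{tr}G+4v\operatorname{tr}G^2\le\operatorname{tr}P_{s-1}^{-1}$. Set $g_s=1$ exactly when
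$$a_s^\top Ga_s+\frac{a_s^\top G^2a_s}{4v\operatorname{tr}G^2}\le1.\tag{B.3}$$
If $g_s=0$, then $P_s=G^{-1}$ and both properties persist. If $g_s=1$, then $a_s^\top Ga_s<1$, so $P_s=G^{-1}-a_sa_s^\top\succ0$. By the Sherman–Morrison formula,
$$\operatorname{tr}P_s^{-1}=\operatorname{tr}G+\frac{a_s^\top G^2a_s}{1-a_s^\top Ga_s}\le\operatorname{tr}G+4v\operatorname{tr}G^2\le\operatorname{tr}P_{s-1}^{-1}.$$
So $P_q\succ0$, which is the first claim.

Given $a_{<s}$, the left side of (B.3) has mean at most $v\operatorname{tr}G+1/4\le1/2$. Hence $\mathbb E(g_s\mid a_{<s})\ge1/2$. The martingale $\sum_s[g_s-\mathbb E(g_s\mid a_{<s})]$ has variance at most $q/4$, and Chebyshev's inequality gives the second claim. ∎
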